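# The Price of Stable Gradients in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Gradient Descent aims to reuse one dataset while keeping every gradient estimate close to the population gradient. We study how many samples this goal requires. For convex Lipschitz losses in dimension $d$, we prove that supplying $T$ steps of gradient descent with $\epsilon$-accurate gradients takes $\Omega(\min\{T/\epsilon^2,\sqrt d/\epsilon\})$ samples. The bound holds for every mechanism, including one that knows the loss, reads its samples completely, and plans the whole trajectory with unlimited computation. A matching upper bound gives sample complexity $\Theta(T/\epsilon^2)$ for every horizon once $d\ge T^2/\epsilon^2$. In particular, the answer to a question of Livni is $\Theta(\epsilon^{-4})$, already in dimension $\epsilon^{-6}$. His lower bound was $\tilde\Omega(\epsilon^{-2.5})$ and applied to a restricted class of mechanisms. Our result extends to decaying step sizes, strongly convex losses and coordinatewise accuracy.

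## 1 INTRODUCTION

Consider minimizing a population risk $F(w)=\mathbb E_{z\sim\mathcal P}[l(w,z)]$ from $n$ samples of an unknown distribution $\mathcal P$. Gradient descent (GD) performs the updates

$$w_{s+1}=\Pi(w_s-\eta_s\tilde g_s),\qquad s=0,\dots,T-1, \tag{1}$$

where $\Pi$ projects onto the feasible set and $\tilde g_s$ estimates the population gradient at $w_s$. If all estimates are accurate, the convergence theory of deterministic GD applies to $F$. A fresh batch of about $1/\epsilon^2$ samples per step gives accuracy $\epsilon$. Reusing samples is harder, because $w_s$ depends on them.

Zhou et al. [2018] proposed *Stable Gradient Descent* (StGD), which controls this dependence through differential privacy. Their analysis allows a number of iterations proportional to $n$, and their sample requirement for per-coordinate accuracy grows only polylogarithmically with $d$. One may hope that a better mechanism runs much longer at a similar cost in $d$. Livni [2024a] posed the problem precisely: how many samples are needed to give GD $\epsilon$-accurate gradients of a convex Lipschitz risk for $O(1/\epsilon^2)$ steps of size $O(\epsilon)$? For general mechanisms, he left the answer between $\epsilon^{-2}$ and $\tilde O(\epsilon^{-4})$.

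Three features of GD obstruct a lower bound. GD has no secrets, whereas the standard attacks in adaptive data analysis use an analyst who knows $\mathcal P$. GD is deterministic, so a mechanism can inspect all possible futures and steer toward a lucky one. Finally, GD remembers only its iterate, and the mechanism's errors corrupt that memory at every step.

We overcome all three in polynomial dimension. The idea is to let each data point censor itself. A data point keeps a running score that measures how much the trajectory has relied on it. Once that score is large, it carries no information about subsequent gradients. The gradient signals are random rotations of one fixed configuration of vectors, so no future is luckier than another. We show that accurate steps force the scores of the sampled points upward, while most of the population stays uncensored.

Section 2 reviews earlier work. Section 3 gives the construction and the lower bound. Section 4 contains upper bounds and extensions, and Section 5 states what remains open. Proofs appear in the supplementary material.

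## 2 RELATED WORK

**Gradient descent and data reuse:** Amir et al. [2021] showed that full-batch GD can overfit on convex Lipschitz losses. Schliserman et al. [2025] and Livni [2024b] reduced the required dimension from exponential to polynomial and then to linear. These results concern the empirical gradient. For other estimators, Livni [2024a] proved two lower bounds. The first is $\Omega(\sqrt T/\epsilon^2)$, against a malicious analyst in place of GD. The second is $\tilde\Omega(\epsilon^{-2.5})$ for GD. It assumes that the mechanism sees the loss only through values and gradients at visited points, and that empirical gradients at those points generalize. He raised global access to the loss as a further question.

**Adaptive data analysis:** Differential privacy answers $k$ adaptive scalar queries with about $\sqrt k$ samples at constant accuracy (Dwork et al. [2015b], Bassily et al. [2016]). Gribelyuk et al. [2026] obtain $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$. The lower bounds of Hardt and Ullman [2014] and Steinke and Ullman [2015] use an analyst with private knowledge of the distribution. Elder [2016] questioned this asymmetry. Nissim et al. [2023] removed it for computationally bounded mechanisms, under cryptographic assumptions.

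**Techniques:** Accumulating correlation scores and disconnecting high scorers comes from fingerprinting codes (Tardos [2003], Steinke and Ullman [2015]). Attias et al. [2024] showed that a single accurate output in high dimension can expose $\Omega(1/\epsilon^2)$ samples. Maxima over exponentially many nearly orthogonal directions were used by Feldman [2016]. Gradient methods were made to execute computations by Chatziafratis et al. [2019] and Welper [2020].

Our contribution is an unconditional lower bound for GD itself, with an explicit polynomial dependence on the dimension and no restriction on the mechanism.

## 3 A LOWER BOUND FOR ALL MECHANISMS

### 3.1 PRELIMINARIES

Let $\|\cdot\|$ be the Euclidean norm, let $\Pi$ project onto the unit ball of $\mathbb R^d$, and let $w_0=0$. The projection is never active in our hard instance. We use the following definitions.

1. **Loss.** The function $l(w,z)$ is convex in $w$. As in Livni [2024a], it comes with a specified subgradient $\nabla l(w,z)$. We assume $\|\nabla l(w,z)\|\le1$ and write $g(w)=\mathbb E_{z\sim\mathcal P}[\nabla l(w,z)]$.

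2. **Step sizes.** The schedule is fixed, with $0<\eta_s\le1$ and $1/2\le\eta_{s+1}/\eta_s\le2$. Every constant step size in $(0,1]$ qualifies.

3. **Accuracy.** A run of (1) is *$\epsilon$-accurate* if $\|\tilde g_s-g(w_s)\|\le\epsilon$ at every step.

4. **Mechanism.** A mechanism is any randomized map from $n$ samples to $(\tilde g_0,\dots,\tilde g_{T-1})$. It may be designed for the given loss and schedule.

Let $n^\star(d,T,\epsilon)$ be the least $n$ such that every loss has a mechanism whose run is $\epsilon$-accurate with probability at least $2/3$ under every $\mathcal P$. Below, $c_0,C,\epsilon_0$ and the constants in asymptotic notation are universal.

### 3.2 THE HARD INSTANCE

The instance consists of a statistical problem on a tree and a convex loss that makes GD solve it. Fix an integer $R\ge1$ and set

$$\delta=\frac1{2000},\qquad \mu=\frac{10^4\epsilon}{\delta^2},\qquad N=\left\lceil\frac{100R}{\mu^2}\right\rceil,\qquad m=10N .$$

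We take $\epsilon\le\epsilon_0=10^{-7}\delta^2$, so that $\mu\le10^{-3}$. Constants are not optimized.

**The tree.** Let $\mathcal C$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $|\mathcal C|\le5^m$. Then $\max_{c\in\mathcal C}\langle c,x\rangle\ge\frac78\|x\|$ for every $x$. Consider the tree of depth $R$ in which each inner node has one child for every pair $(c,b)\in\mathcal C\times\{\pm1\}$.

A data point $z$ is a table. It assigns to each inner node $v$ a vector $x_v(z)\in\mathbb R^m$ of norm at most $2$ and a number $y_v(z)\in\{-1,0,1\}$. Write $\bar x_v,\bar y_v$ for their means under $\mathcal P$. A root-to-leaf path $v_0,\dots,v_R$ with edge labels $(c_r,b_r)$ is *correct* if

$$\langle c_r,\bar x_{v_r}\rangle\ge\frac78\|\bar x_{v_r}\|-\frac\mu{10}
\quad\text{and}\quad b_r\bar y_{v_r}\ge-\frac12,\qquad 0\le r<R. \tag{2}$$

Algorithm 1 generates the hard distribution.

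> **Algorithm 1** Self-Censoring Population
>
> 1. For each inner node $v$, independently draw a uniformly random orthonormal frame $(u_v,e_{v,1},\dots,e_{v,N})$ in $\mathbb R^m$.
> 2. For each $j\in\{1,\dots,N\}$, declare $j$ *active* at the root, with score $Y_j(\mathrm{root})=0$.
> 3. For each $j$, fill in the table $z^j$ from the root downward:
>    - If $j$ is active at $v$, set $x_v(z^j)=\mu u_v+e_{v,j}$ and $y_v(z^j)=\operatorname{sign}Y_j(v)$. At the child $v'$ labelled $(c,b)$, set $Y_j(v')=Y_j(v)+\langle c,x_v(z^j)\rangle-2\mu b$. Declare $j$ active at $v'$ if and only if $|Y_j(v')|\le5\mu$.
>    - If $j$ is inactive at $v$, set $x_v(z^j)=0$ and $y_v(z^j)=0$, and keep $j$ inactive at all children.
> 4. **Return** the uniform distribution $\mathcal P$ on $z^1,\dots,z^N$.

Along a correct path, $c_r$ estimates the hidden direction $u_{v_r}$. The bit $b_r$ keeps the scores of the population centered.

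**The loss.** Reserve four blocks of $h=\lfloor d/4\rfloor$ coordinates in $\mathbb R^d$. The first two hold tokens, and the last two form a register. Each node $v$ of depth $r$ is a *state* with time $2r$. Each inner node also has a state $v^+$ with time $2r+1$.

Give each state $a$ a token $p_a$, supported on the first block if its time is even and on the second otherwise. On that block its entries are $\pm1/(8\sqrt h)$. We require

$$\|p_a\|^2=\frac1{64},\qquad |\langle p_a,p_{a'}\rangle|\le\frac{0.05}{64}\quad(a\ne a'). \tag{3}$$

There are at most $4(2\cdot5^m)^R$ states. Random signs violate (3) for a given pair with probability at most $2e^{-h/800}$. Hence suitable tokens exist, and $h\ge m$, whenever $d\ge CR^2/\epsilon^2$.

To reuse the construction in Section 4, let $\|\cdot\|_\star$ denote either $\|\cdot\|$ or $\sqrt d\,\|\cdot\|_\infty$. In both cases $\|\cdot\|\le\|\cdot\|_\star$ and $\|p_a\|_\star\le0.3$. An *encoder* $\phi$ maps pairs $(x,y)$ into the register, with $\|\phi\|_\star\le1$. For the Euclidean norm we use $\phi(x,y)=(x,y)/3$, padded with zeros.

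There are two kinds of transitions $\tau$ between states, each with a target $t_\tau(z)$:

- *Write:* $v\to v^+$, with target $p_{v^+}+\frac\delta2\phi(x_v(z),y_v(z))$.
- *Read:* $v^+\to v'$, where $v'$ is the child labelled $(c,b)$, with target $p_{v'}-\frac\delta2\phi(c,b)$.

Put $\hat w=w+\eta_0p_{\mathrm{root}}$ and $\rho(x)=\max_{\|y\|_\star\le\delta}\{\langle x,y\rangle-\|y\|^2/2\}$. For a transition $\tau$ leaving a state $a$ of time $s$, define

$$l_\tau(w,z)=\langle p_a,\hat w\rangle+\eta_s\left[\rho\left(\frac{\hat w}{\eta_s}-p_a\right)-\rho(-p_a)\right]-\frac{\eta_{s+1}}{\eta_s}\langle t_\tau(z),\hat w\rangle. \tag{4}$$

The loss is $l=\max_\tau l_\tau$. Its specified subgradient is the gradient of the first maximizing piece in a fixed order. The loss does not depend on the random frames.

### 3.3 ANALYSIS

We first describe what remains hidden from a learner that reads its samples in full. Draw $\mathcal P$ by Algorithm 1, and then draw $n$ samples. Let $I$ be the set of sampled indices, and let $L_v\subseteq I$ contain those active at $v$. Let $\mathcal G$ be the $\sigma$-field generated by the sampled indices, their tables and the learner's coins.

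**Lemma 1.** *Given $\mathcal G$, the frames at different nodes are independent. The conditional law of the frame at $v$ is invariant under all orthogonal maps that fix the vectors $x_v(z^i)$, $i\in L_v$.*

Lemma 1 conditions on the entire dataset. It therefore applies along any path the learner selects, however much searching went into the selection.

**Lemma 2.** *If $n\le R/(100\mu^2)$, every learner outputs a correct path with probability at most $1/20$. The probability is over $\mathcal P$, the samples and the learner's coins.*

On average, each correct edge raises the total score of the samples, relative to the population, by order $1/\mu$. A sample can absorb only order $\mu$ before the step that censors it. Thus each edge uses up order $1/\mu^2$ samples. The next lemma connects paths to GD.

**Lemma 3.** *The loss $l$ is convex and $\|\nabla l\|_\star\le1$. Fix any distribution, and any run with $\|\tilde g_s-g(w_s)\|_\star\le\epsilon$ for all $s<2R$. There is a path $v_0,\dots,v_R$ such that:*

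1. *$\|\hat w_{2R}/\eta_{2R}-p_{v_R}\|\le\delta$;*
2. *each label $(c_r,b_r)$ maximizes $\mathbb E_z\langle\phi(c,b),\phi(x_{v_r}(z),y_{v_r}(z))\rangle$ over $\mathcal C\times\{\pm1\}$, up to an additive $16\epsilon/\delta^2$.*

The term $\rho$ in (4) erases the previous error at every step, so Lemma 3 holds for any horizon. Combining the lemmas gives our main result.

**Theorem 1.** *Let $\epsilon\le\epsilon_0$, $R\ge1$ and $d\ge CR^2/\epsilon^2$. There is a convex $1$-Lipschitz loss on $\mathbb R^d$ with the following property. For every algorithm that maps $n\le c_0R/\epsilon^2$ samples to a point of $\mathbb R^d$, there is a distribution under which, with probability at least $0.95$, the output is farther than $\eta_{2R}/20$ from the iterate $w_{2R}$ of every $\epsilon$-accurate run.*

With too few samples, one cannot even name a point that an accurate run could reach. A successful mechanism names such a point, and so we obtain a bound for all $d$ and $T$.

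**Theorem 2.** *For all $d,T\ge1$ and $\epsilon\le\epsilon_0$,*

$$n^\star(d,T,\epsilon)=\Omega\left(\frac1{\epsilon^2}+\min\left\{\frac T{\epsilon^2},\frac{\sqrt d}{\epsilon}\right\}\right). \tag{5}$$

Theorem 2 rules out every guarantee of the form $n=T^{1-\gamma}\operatorname{poly}(\ln d,1/\epsilon)$ with $\gamma>0$. To see this, fix $\epsilon$, take $d=\lceil T^2/\epsilon^2\rceil$, and let $T$ grow.

It also shows that accurate gradients become expensive in modest dimension. Stochastic gradient descent reaches excess risk $\epsilon$ with $O(1/\epsilon^2)$ samples. For $T=\lceil1/\epsilon^2\rceil$, accurate GD needs asymptotically more as soon as $d\gg1/\epsilon^2$, that is, as soon as the model is overparameterized.

## 4 UPPER BOUNDS AND EXTENSIONS

Plain sample splitting pays a factor $\ln T$ for a union bound over the steps. Algorithm 2 removes it by keeping the validation step of StGD and drawing proposals from fresh mini-batches. The analysis is the description-length argument of Dwork et al. [2015a]. We include it to show that (5) is sharp in high dimension.

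> **Algorithm 2** Validated Mini-Batch GD
>
> 1. **Set** $J=2T+\lceil8\ln(2/\beta)\rceil$. Split the data into $J$ batches of size $\lceil64/\epsilon^2\rceil$ and a holdout of size $\lceil128(J+\ln(2/\beta))/\epsilon^2\rceil$.
> 2. **For** $s=0,\dots,T-1$:
>    - Compute the mean gradient at $w_s$ on successive unused batches, until one is within $\epsilon/2$ of the holdout's mean gradient. Fail if the batches run out.
>    - Use that batch mean as $\tilde g_s$ in (1).

**Theorem 3.** *Let $\epsilon,\beta\in(0,1)$. Algorithm 2 uses $O((T+\ln(1/\beta))/\epsilon^2)$ samples and is $\epsilon$-accurate with probability at least $1-\beta$. Moreover, with $\eta_{\min}=\min_{s<T}\eta_s$,*

$$n^\star(d,T,\epsilon)=O\left(\frac1{\epsilon^2}\min\left\{T,\ d\ln\frac9{\eta_{\min}\epsilon}\right\}\right). \tag{6}$$

Together, (5) and (6) give, for $\epsilon\le\epsilon_0$,

$$n^\star(d,T,\epsilon)=\Theta(T/\epsilon^2)\qquad\text{whenever }d\ge T^2/\epsilon^2 .$$

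Taking $\eta_s=\Theta(\epsilon)$ and $T=\Theta(\epsilon^{-2})$ answers the question of Livni [2024a].

Zhou et al. [2018] work with coordinatewise bounds on the gradient. The lower bound also holds in that geometry.

**Theorem 4.** *Let $\epsilon\le\epsilon_0$, $T\ge2$, $d\ge C(T^2/\epsilon^2+T/\epsilon^4)$ and $G=1/\sqrt d$. There is a convex loss with $\|\nabla l\|_\infty\le G$ such that any mechanism achieving*

$$\|\tilde g_s-g(w_s)\|_\infty\le\epsilon G\qquad\text{for all }s<T$$

*with probability $2/3$ under every distribution needs $n=\Omega(T/\epsilon^2)$.*

With $\sigma=\epsilon G$, Theorem 4 reads $T=O(\sigma^2n/G^2)$. StGD stops at $T=\sigma^2n/(4G^2)$, a limit that arises from its privacy analysis. In polynomial dimension, no mechanism with per-coordinate accuracy $\sigma$ can improve the order of this limit.

Finally, strong convexity does not remove the obstruction.

**Theorem 5.** *Let $0<\alpha\le1$ and suppose $\alpha\eta_s\le1/2$ for all $s$. Then Theorem 1 holds with a loss that is $\alpha$-strongly convex and $3$-Lipschitz on the unit ball.*

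This covers, for example, $\alpha=1$ with the decaying schedule $\eta_s=2/(s+4)$.

## 5 CONCLUSION

In polynomial dimension, keeping the gradients of convex GD accurate costs a constant fraction of a fresh batch per step in the worst case. Neither knowledge of the loss nor unlimited planning avoids this cost.

We have not determined the complexity in every dimension. At constant accuracy and step size, our bounds are $\Omega(\min\{T,\sqrt d\})$ and $O(\min\{T,d\})$. Also, our loss is nonsmooth and accuracy refers to its specified subgradient. The proof does not cover smooth losses, or a relaxed requirement that accepts any element of the subdifferential. Our data points are exponentially long tables, so losses on short data points are a further question.

## SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

Condition on the sampled indices and the learner's coins, which are independent of the frames. Reveal the sampled tables one node at a time, with ancestors before descendants.

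When we reach $v$, the set $L_v$ and the scores of its members are determined by entries already revealed. So are all the sampled entries $y_v$, and the zero entries of the inactive samples. The frame at $v$ is independent of everything revealed so far. The only new information is

$$(\mu u_v+e_{v,i})_{i\in L_v},$$

which, with $L_v$ already fixed, is a function of that frame alone.

By induction, the conditional law of the frames is a product. Its factor at $v$ is the law of a uniform frame conditioned on the displayed vectors. Write this frame as the first $N+1$ columns of a Haar orthogonal matrix $U$. We are conditioning on the images under $U$ of some fixed vectors. The conditional law of $U$ is uniform on a coset of their stabilizer. It is therefore invariant under left multiplication by any orthogonal map fixing those images. $\square$

### A.2 Proof of Lemma 2

The output path and its labels are $\mathcal G$-measurable. Abbreviate $u_{v_r},e_{v_r,j},L_{v_r}$ by $u_r,e_{r,j},L_r$. Our parameters satisfy

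$$n\le N/100,\qquad m-n\ge900R/\mu^2,\qquad N^{-1/2}\le\mu/10 .$$

Let $\omega$ be a linear combination of the frame vectors at $v_r$, with $\mathcal G$-measurable coefficients, that is orthogonal to $\mu u_r+e_{r,i}$ for every $i\in L_r$. Its norm is $\mathcal G$-measurable. By Lemma 1, it is conditionally uniform on a sphere in a subspace of dimension at least $m-n$. Hence

$$\mathbb E[\langle c_r,\omega\rangle\mid\mathcal G]=0,\qquad
\mathbb E[\langle c_r,\omega\rangle^2\mid\mathcal G]\le\frac{\|\omega\|^2}{m-n}. \tag{7}$$

Such variables are conditionally independent for different $r$.

**Step 1: two likely events.** Define

$$X_j(r)=\sum_{k<r}\langle c_k,e_{k,j}\rangle,\qquad
M(r)=\sum_{k<r}\big(\mu\langle c_k,u_k\rangle-2\mu b_k\big).$$

If $j$ is active at $v_0,\dots,v_{r-1}$, then $Y_j(v_r)=M(r)+X_j(r)$. Call $j$ *quiet* if $|X_j(r)|\le\mu$ for all $r\le R$.

For $j\notin I$, (7) applies to $\omega=e_{r,j}$. By Kolmogorov's maximal inequality, $j$ fails to be quiet with conditional probability at most $R/((m-n)\mu^2)\le1/900$. By Markov's inequality, more than $0.09N$ unsampled indices fail with probability at most $1/81$. Thus the event

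$$\mathcal E_1=\{\text{at least }0.9N\text{ indices are quiet}\}$$

has probability at least $1-1/81$.

Next put

$$\omega_r=u_r-\mu\sum_{i\in L_r}e_{r,i}.$$

For $i\in L_r$ we have $\langle\omega_r,\mu u_r+e_{r,i}\rangle=\mu-\mu=0$. Also $\|\omega_r\|^2\le1+n\mu^2\le2R$. By (7) and Chebyshev's inequality, the event

$$\mathcal E_2=\Big\{\sum_{r<R}\langle c_r,\omega_r\rangle\le R/4\Big\}$$

fails with probability at most $32/(m-n)\le32/900$.

Since $1/81+32/900<1/20$, it suffices to show that the path is incorrect on $\mathcal E_1\cap\mathcal E_2$. Suppose that both events hold and the path is correct.

**Step 2: the population stays active.** We show by induction that $|M(r)|\le4\mu$ and that all quiet indices are active at $v_r$. This is clear for $r=0$. For the inductive step there are three cases.

- If $M(r)>\mu$, every quiet index has a positive score. Then $\bar y_{v_r}\ge0.8$, and (2) forces $b_r=1$. So $M(r+1)\in[M(r)-3\mu,M(r)-\mu]\subseteq[-2\mu,3\mu]$.
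- If $M(r)<-\mu$, the symmetric argument gives $M(r+1)\in[-3\mu,2\mu]$.
- If $|M(r)|\le\mu$, then $|M(r+1)|\le4\mu$.

In each case a quiet index has $|Y_j(v_{r+1})|\le5\mu$, so it remains active.

**Step 3: the samples accumulate a large score.** Let $\pi_r\ge0.9$ be the fraction of indices active at $v_r$. By orthonormality,

$$\bar x_{v_r}=\pi_r\mu u_r+f_r,\qquad f_r\perp u_r,\qquad\|f_r\|\le N^{-1/2}\le\mu/10 .$$

Condition (2) gives $\pi_r\mu\langle c_r,u_r\rangle\ge\frac78\pi_r\mu-\frac\mu5$. Therefore $\langle c_r,u_r\rangle\ge1/2$. Using $\mathcal E_2$,

$$\Gamma:=\sum_{r<R}\sum_{i\in L_r}\langle c_r,e_{r,i}\rangle
=\frac1\mu\sum_{r<R}\big(\langle c_r,u_r\rangle-\langle c_r,\omega_r\rangle\big)\ge\frac R{4\mu}. \tag{8}$$

**Step 4: the samples cannot hold that score.** For $i\in I$, let $r_i$ be the last $r<R$ with $i\in L_r$. Then

$$\Gamma=\sum_{i\in I}X_i(r_i)+\sum_{i\in I}\langle c_{r_i},e_{r_i,i}\rangle .$$

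Since $i$ is active at $v_{r_i}$, we have $|X_i(r_i)|\le5\mu+4\mu=9\mu$. Bessel's inequality at each of the $R$ nodes gives $\sum_{i\in I}\langle c_{r_i},e_{r_i,i}\rangle^2\le R$. By Cauchy–Schwarz and $n\le R/(100\mu^2)$,

$$\Gamma\le9\mu n+\sqrt{nR}\le0.19\,\frac R\mu .$$

This contradicts (8). $\square$

### A.3 Proof of Lemma 3

The function $\rho$ is convex and differentiable. Its gradient at $x$ is the Euclidean projection of $x$ onto $\{y:\|y\|_\star\le\delta\}$. In particular, $\rho$ is $\delta$-Lipschitz, and $\nabla\rho(x)=x$ when $\|x\|_\star\le\delta$. Each piece (4) is therefore convex, with

$$\|\nabla l_\tau\|_\star\le0.3+\delta+2(0.3+\delta/2)\le1 .$$

We prove by induction on $s\le2R$ that

$$\hat w_s=\eta_s(p_a+\zeta)\quad\text{for a state }a\text{ of time }s\text{ and some }\|\zeta\|_\star\le\delta, \tag{9}$$

with consecutive states joined by transitions. For $s=0$, take the root and $\zeta=0$. Assume (9) for some $s<2R$.

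**The maximizing piece leaves $a$.** Consider any transition $\tau:a_1\to a_2$, at any time, and let $\varrho\le2$ be its step-size ratio. For every $z$,

$$\left|\frac{l_\tau(w_s,z)}{\eta_s}-\langle p_{a_1}-\varrho p_{a_2},p_a\rangle\right|\le3\delta .$$

Indeed, $\|p_a+\zeta\|\le1$, and three terms contribute at most $\delta$ each: the inner product $\langle p_{a_1}-\varrho p_{a_2},\zeta\rangle$, the register part of the target, and the $\rho$ term. The last is $\delta$-Lipschitz in $\hat w$ and vanishes at $\hat w=0$.

If $a_1=a$, the displayed inner product equals $1/64$, because consecutive tokens lie in different blocks. If $a_1\ne a$, it is at most $0.15/64$ by (3); this includes the case $a_2=a$. The gap exceeds $6\delta$, so every maximizing transition leaves $a$.

The selected transition $\tau$ is the same for every $z$. A state $v$ has only one outgoing transition, and the pieces leaving a state $v^+$ do not depend on $z$.

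**The update.** Since $\nabla\rho(\zeta)=\zeta$,

$$\nabla l(w_s,z)=\frac{\hat w_s}{\eta_s}-\frac{\eta_{s+1}}{\eta_s}t_\tau(z). \tag{10}$$

Consequently,

$$\hat w_s-\eta_s\tilde g_s=\eta_{s+1}\big(\mathbb E_z[t_\tau(z)]+\zeta'\big),\qquad\|\zeta'\|_\star\le2\epsilon. \tag{11}$$

As $\delta/2+2\epsilon\le\delta$, this has the form (9) for the next state. The corresponding unshifted point has norm at most $1/8+1/8+\delta<1$, so the projection does nothing. This completes the induction and proves claim 1.

**The choice of label.** At a state $v^+$, equation (11) for the preceding write gives

$$\zeta=\tfrac\delta2\bar\phi_v+\zeta',\qquad \bar\phi_v=\mathbb E_z[\phi(x_v(z),y_v(z))].$$

The pieces leaving $v^+$ differ only in their last term. The selected one therefore maximizes

$$-\langle t_\tau,p_{v^+}+\zeta\rangle=\frac{\delta^2}4\langle\phi(c,b),\bar\phi_v\rangle-\langle t_\tau,\zeta'\rangle .$$

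Here we used the orthogonality of the token blocks and the register. Since $|\langle t_\tau,\zeta'\rangle|\le2\epsilon$, claim 2 follows. $\square$

### A.4 Proofs of Theorems 1 and 2

Use the Euclidean encoder. The objective in Lemma 3 is then $(\langle c,\bar x_v\rangle+b\bar y_v)/9$. It separates over $c$ and $b$, so each of $\langle c,\bar x_v\rangle$ and $b\bar y_v$ is maximized up to $144\epsilon/\delta^2\le\mu/50$. Hence the path of every $\epsilon$-accurate run satisfies (2).

Given an algorithm with output $w$, form a learner that returns the path to the leaf whose token is nearest to $\hat w/\eta_{2R}$. By (3), distinct tokens are more than $0.17$ apart, and $1/20+\delta<0.17/2$. If $w$ is within $\eta_{2R}/20$ of the iterate $w_{2R}$ of an accurate run, the learner thus returns the path of that run, which is correct.

For $n\le R/(100\mu^2)$, Lemma 2 bounds the probability of a correct path by $1/20$, on average over $\mathcal P$. The same bound holds for some fixed $\mathcal P$. As $\mu$ is a constant multiple of $\epsilon$, Theorem 1 follows.

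For Theorem 2, first take $l(w,z)=z\,w[1]$, where $w[1]$ is the first coordinate and $z\in\{\pm1\}$ has mean $2\epsilon$ or $-2\epsilon$. An accurate first gradient identifies the mean. The two laws have Kullback–Leibler divergence $O(\epsilon^2)$, so Pinsker's inequality gives $n^\star=\Omega(1/\epsilon^2)$.

Now put $R=\lfloor\min\{T/2,\epsilon\sqrt{d/C}\}\rfloor$. If $R=0$, the preceding bound implies (5). If $R\ge1$, apply Theorem 1 to the algorithm that runs the mechanism and returns $w_{2R}$. $\square$

### A.5 Proof of Theorem 3

For a fixed $w$, the mean gradient $\hat g(w)$ of $k$ independent samples satisfies $\mathbb E\|\hat g(w)-g(w)\|^2\le1/k$. McDiarmid's inequality then gives

$$P\{\|\hat g(w)-g(w)\|>k^{-1/2}+t\}\le e^{-kt^2/2}. \tag{12}$$

Condition on all the batches. Each point at which Algorithm 2 evaluates the holdout is determined by the preceding string of acceptances and rejections. There are fewer than $2^J$ such strings. By (12) with $t=\epsilon/8$, the holdout is $\epsilon/4$-accurate at all these points, except with probability $\beta/2$. On this event, every accepted batch is $3\epsilon/4$-accurate, and every $\epsilon/4$-accurate batch is accepted.

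Call a batch good if it is $\epsilon/4$-accurate when used, or if it is never used. Given the holdout and the earlier batches, each batch is good with probability at least $3/4$, by Markov's inequality. By the Azuma–Hoeffding inequality, at least $J/2\ge T$ batches are good, except with probability $e^{-J/8}\le\beta/2$. On both events the algorithm completes an accurate run.

For the second bound in (6), take an $\eta_{\min}\epsilon/2$-net $\mathcal N$ of the ball of radius $2$, of size at most $(9/(\eta_{\min}\epsilon))^d$. At each step, perturb the full-sample gradient by at most $\epsilon/2$ so that $w_s-\eta_s\tilde g_s\in\mathcal N$. All iterates lie in the fixed set $\{0\}\cup\Pi(\mathcal N)$. By (12) and a union bound, the stated number of samples makes the full-sample gradient $\epsilon/2$-accurate on this set with probability $2/3$. $\square$

### A.6 Proof of Theorem 4

Take $R=\lfloor T/2\rfloor$ and $\|\cdot\|_\star=\sqrt d\,\|\cdot\|_\infty$. We need an encoder for which claim 2 of Lemma 3 implies (2).

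Let $\operatorname{sgn}t=1$ for $t\ge0$ and $-1$ otherwise. For a standard Gaussian $\xi\in\mathbb R^m$, a unit vector $c$ and $x\ne0$,

$$\mathbb E[\operatorname{sgn}\langle\xi,c\rangle\operatorname{sgn}\langle\xi,x\rangle]=\frac2\pi\arcsin\frac{\langle c,x\rangle}{\|x\|}. \tag{13}$$

The sets on which the two signs differ form a class of VC dimension $O(m)$. For a class of VC dimension $V$, the expected uniform error of $h$ empirical frequencies is $O(\sqrt{V/h})$ (Vershynin [2018], Section 8.3). Our assumption on $d$ makes $h$ a sufficiently large multiple of $m/\mu^2$. So there are $\xi_1,\dots,\xi_h$ for which

$$\kappa(c,x)=\frac1h\sum_{k=1}^h\operatorname{sgn}\langle\xi_k,c\rangle\operatorname{sgn}\langle\xi_k,x\rangle$$

is within $\mu/200$ of (13) for all $c$ and all $x\ne0$. Set $\kappa(c,0)=0$.

Let $\phi(x,y)$ have entries $\operatorname{sgn}\langle\xi_k,x\rangle/\sqrt d$ in the first register block, or zeros if $x=0$. Let all its entries in the second register block be $y/\sqrt d$. Then $\|\phi\|_\star\le1$, and

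$$\langle\phi(c,b),\phi(x,y)\rangle=\frac hd\big(\kappa(c,x)+by\big),\qquad\frac hd\ge\frac19 .$$

As in Section A.4, an accurate run maximizes each of $\mathbb E_z\kappa(c,x_v(z))$ and $b\bar y_v$ up to $\mu/50$.

Under any distribution generated by Algorithm 1, every nonzero $x_v$ has norm $\sqrt{1+\mu^2}$. Bessel's inequality gives

$$\mathbb E_z\langle c,x_v(z)\rangle^2\le2\mu^2+2/N\le\mu/200 .$$

Since $|\arcsin t-t|\le t^2$ on $[-1,1]$, it follows that

$$\big|\mathbb E_z\kappa(c,x_v(z))-\lambda\langle c,\bar x_v\rangle\big|\le\frac\mu{100},\qquad\lambda=\frac2{\pi\sqrt{1+\mu^2}}\ge0.6 .$$

The selected $c$ therefore maximizes $\langle c,\bar x_v\rangle$ up to $(\mu/50+\mu/50)/0.6<\mu/10$. Thus the path is correct. It can be decoded from $w_{2R}$ as in Section A.4, and Lemma 2 gives $n>R/(100\mu^2)$. $\square$

### A.7 Proof of Theorem 5

In each piece (4), multiply the first two terms by $1-\alpha\eta_s\in[1/2,1]$, and add $\frac\alpha2\|\hat w\|^2$. The resulting loss is $\alpha$-strongly convex. On the unit ball its subgradients have norm at most $1+9\alpha/8\le3$.

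The added quadratic is common to all pieces, so it does not affect which piece is maximal. In the comparison of Section A.3, the main term for a transition leaving $a$ is now at least $0.5/64$. For any other transition it is still at most $0.15/64$. The gap $0.35/64$ exceeds $6\delta$.

The gradient of the selected piece at $w_s$ is

$$(1-\alpha\eta_s)\frac{\hat w_s}{\eta_s}+\alpha\hat w_s-\frac{\eta_{s+1}}{\eta_s}t_\tau(z),$$

which equals (10). The rest of the proofs of Lemma 3 and Theorem 1 is unchanged. $\square$
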